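# How Many Experts Does a Structural Mixture Emulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE (Zeng et al., 2025) routes each token through a tree of residual experts, so that a few stored experts can stand in for many. We determine how many, by finding the size of the smallest flat Mixture-of-Experts (MoE) with an affine top-$k$ router that approximates it. We consider S'MoRE with ReLU activations, binary gates and its key-query router, on inputs uniform in $[0,1]^n$. Let there be $s$ experts per level and fanouts $f_1,\dots,f_L$. As $s$ grows with all other sizes fixed, the worst-case answer is

$$\Theta(s^E),\qquad E=\sum_{t=1}^{L}\min\{f_1\cdots f_{t-1},\,n\},$$

for every granularity $k$ of the flat model. Our bounds also give an exponential separation in high dimension. For every polynomial limit on the flat model's active size, some two-level S'MoRE of polynomial size cannot be approximated with fewer than $n^{n/4}$ flat experts. The flat model may use unbounded weights and either binary gates or a softmax over the selected experts. Finally, we find the optimal error of binary-gated flat MoE on $\|x\|^2$, up to factors polynomial in $n$. It depends only on the active and total neuron counts, provided each expert has at least $k^{1/3}$ neurons and at least $n$ neurons are active.

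## 1 Introduction

There are two common ways to get more out of a pool of experts. The first is *granularity*: activate $k$ small experts out of $m$, which gives $\binom mk$ combinations (Dai et al., 2024; Krajewski et al., 2024). The second is *structure*: S'MoRE (Zeng et al., 2025) lets each activated expert select its own children, so that each token receives a tree.

Zeng et al. argue that structure is the more effective of the two, and that it emulates exponentially many experts. Their evidence is *structural flexibility*, the number of distinct outputs that an ideal router can produce for one token. This count leaves the main questions open. An actual router may rarely select most of the trees. A flat MoE can also match the count by raising $k$, so the count alone does not separate the two designs.

We therefore study approximation. How many experts does a flat MoE need in order to do what S'MoRE does, and can finer granularity reduce that number?

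**Proposed work.** We answer both questions for ReLU S'MoRE with binary gates and uniform inputs on $[0,1]^n$, compared with flat models that have affine routers.

1. **The emulation number is $\Theta(s^E)$** when only the pool size $s$ grows (Theorem 3.4). Every S'MoRE can be approximated with $O(s^E)$ flat experts, and some S'MoRE needs $\Omega(s^E)$ for every fixed $k$. The exponent counts router calls, capped at $n$ per level.
2. **Granularity cannot replace structure** under a polynomial active budget (Corollary 3.5). The gap in the number of experts is polynomial versus $n^{n/4}$, at constant relative error.
3. **The exponent also limits other architectures** (Corollary 3.6). With binary gates, this covers other trees, grouped routers and stacks of flat layers.
4. **Flat MoE has a tight scaling law in active and total size** (Theorem 3.7). It holds for the target $\|x\|^2$, with binary gates and experts that are not too narrow.

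## 2 Background and Related Work

**Granularity.** The closest result is by Boix-Adserà and Rigollet (2025). In dimension at least of order $k\log^2 m$, they separate two flat models when one has far fewer expert combinations than the other. Our lower bound applies even when the flat model has *more* combinations than the target has trees.

Su et al. (2026) count linear regions of top-$k$ layers. Wong et al. (2026) show that a low-rank router can select every $k$-subset at some input. Neither result weights the regions by probability. He et al. (2026) approximate Lipschitz functions at rate $(m/k)^{-1/n}$ with constant experts. The upper bound in our Theorem 3.7 is a grid construction of the same kind.

**Hierarchical and grouped routing.** Tree-shaped gating goes back to Jordan and Jacobs (1994). Wang and E (2025) show that $L$ stacked MoE layers can approximate compositional functions with exponentially many pieces in $L$. Wang et al. (2026) compare grouped and fine-grained routing empirically. Our construction combines residual quantization (Juang and Gray, 1982) with product quantization (Jégou et al., 2011).

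**Techniques.** We use the random sampling method of Clarkson and Shor (1989), in the spirit of shallow cuttings (Matoušek, 1992). Voronoi diagrams of *random* sites are known to have linear complexity (Dwyer, 1991; Bläsius et al., 2020), whereas our routers are arbitrary. The triangle wave as a hard target comes from Telgarsky (2016). Bounding the error on a curved target by counting pieces along lines follows Yarotsky (2017).

### 2.1 Preliminaries

The input $x$ is uniform on $[0,1]^n$, and outputs lie in $\mathbb R^n$ unless stated otherwise. Weights are arbitrary reals, and ties between scores are broken by index. The letter $C$ denotes absolute constants, which may change from line to line. We compare models by

$$\Delta(g,g')=\mathbb E\min\{1,\|g(x)-g'(x)\|^2\}.$$

**Flat MoE formulation.** A flat $(m,k,w)$-MoE has $m\ge k$ affine scores $z_i(x)$ and $m$ experts $G_i$. Each expert is an affine map plus a one-hidden-layer network with $w\ge0$ ReLUs. If $S(x)$ indexes the $k$ highest scores, the output is

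$$g(x)=\sum_{i\in S(x)}\alpha_i(x)\,G_i(x).$$

The gates are *binary* if $\alpha_i=1$, and *softmax* if $\alpha_i=e^{z_i}/\sum_{i'\in S(x)}e^{z_{i'}}$. The case $w=0$ contains mixtures of linear adapters of any rank. We set

$$N=\begin{cases}k^{4/3}+kw&\text{for binary gates,}\\ k\,(k^{4/3}+kw)&\text{for softmax gates.}\end{cases}$$

**S'MoRE formulation.** We number the levels $t=1,\dots,L$ from the root down. Level $t$ has $s$ experts and fanout $f_t$. The router is called $c_t=f_1\cdots f_{t-1}$ times at level $t$, with $c_1=1$. The activated tree has $F=c_{L+1}$ leaves.

Expert $i$ of level $t$ has a key $\kappa_t^i$. The node reached through experts $i_1,\dots,i_{t-1}$ selects the $f_t$ children with the highest scores

$$\big\langle \kappa_t^i,\ \mathrm{MLP}_t(x,\kappa_1^{i_1},\dots,\kappa_{t-1}^{i_{t-1}})\big\rangle,$$

where $\mathrm{MLP}_t$ has one hidden ReLU layer. A level-$t$ node $v$ holding expert $i$ computes

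$$y_v=\mathrm{ReLU}\Big(B_t^iA_t^i\,x+b_t^i+W_t\sum_{v'\text{ child of }v}y_{v'}\Big).$$

The output is $W_{\rm proj}\sum_v y_v$, summed over level 1. Binary gates and expert biases follow the capacity proof of Zeng et al.

One number $D$ bounds the dimensions of $y_v$, the keys and the MLP hidden layers. Zeng et al. let the dimension of $y_v$ grow with $s$. We treat $D$ as a free parameter, so that the active network can stay fixed while the pool grows.

## 3 The Emulation Number

**Definition.** Fix $(n,f,s,D)$, a pair $(k,w)$ and a gate type for the flat model. The *emulation number* $M$ is the least integer with the following property. Every S'MoRE $g$ of these sizes has a flat $(m,k,w)$-MoE $g'$ with $m\le M$ and $\Delta(g,g')\le 1/20$.

Proofs not given in this section are in Appendix A.

### 3.1 Limits of Flat MoE

Let $\tau(u)=2\,\mathrm{dist}(u,\mathbb Z)$ be the triangle wave. It takes values in $[0,1]$ and has variance $1/12$. For positive integers $K_j$, define

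$$T_K(x)=\big(\tau(K_1x_1),\dots,\tau(K_nx_n)\big).$$

**Theorem 3.1.** *Let $g$ be a flat $(m,k,w)$-MoE with binary or softmax gates.*

*(a) If $\Delta(g,T_K)\le 1/16$, then $m/k\ge (CnN)^{-n}\prod_jK_j$.*

*(b) If all $K_j$ equal $K$ and $\mathbb E\|g-T_K\|^2\le n/24$, then $m/k\ge \big(K/(CnN)\big)^{n/4}$.*

The condition in (b) only asks that $g$ explain half of the variance.

The proof has three parts. *First*, we sample about $m/k$ experts and partition the cube according to which sampled expert scores highest. For most inputs this *pivot* has rank between $k$ and $O(k)$. *Second*, along a line inside one cell, only $O(k)$ experts beat the pivot at such inputs. The model therefore behaves on that line like a function with $O(N)$ oscillations, however large $m$ is. *Third*, a convex cell of large volume has long chords, and the target oscillates too often along them.

### 3.2 Structural Mixture

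**Proposition 3.2.** *Let $s\ge F$ and $D\ge 2n+2F+1$. There are positive integers $K_j$ with*

$$\prod_jK_j\ge s^E(2F)^{-nL}$$

*such that a S'MoRE computes $T_K$ almost everywhere.*

*For $L\ge2$, $f=(n,1,\dots,1)$, $s=nq$ and $D=4n+1$, one can instead take all $K_j=q^{L-1}$. This model has $O(n^2L(q+L))$ parameters and activates $nL$ experts of rank at most one.*

Each router call reads the next digit of a block of coordinates, after subtracting the digits found by its ancestors. Calls in different branches work on different blocks. There can be at most $n$ nonempty blocks, which explains the cap in $E$.

### 3.3 Flattening Hierarchical Routing

We next show that no choice of weights gives a larger exponent. It is convenient to prove this for a wider class of models.

A *routing program* runs for $H$ steps. Step $t$ makes $c_t$ calls, each selecting the top $k_t$ of $s_t$ affine functions of $x$. These functions may depend arbitrarily on the *history*, meaning the selections made in earlier steps. The output is an affine function of $x$ determined by the final history. A ReLU is a call that selects the top one of two scores.

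**Theorem 3.3.** *For every routing program and every $\delta\in(0,1)$, some flat $(m,1,0)$-MoE equals the program outside a set of measure $\delta$, where*

$$m\le\prod_{t=1}^{H}s_t^{\min\{c_t,n\}}\,\Big(C\,n\,k_t^2\,c_t^6\,(H/\delta)^5\Big)^{n}.$$

The proof shows that this many histories cover most inputs. It then gives each such history one expert, and uses a single affine router to order the histories lexicographically.

### 3.4 Model Capacity

**Theorem 3.4.** *Let $s\ge F$ and $D\ge2n+2F+1$. For all $k\ge1$, $w\ge0$ and either flat gate type,*

$$\frac{k\,s^E}{(2F)^{nL}(CnN)^n}\ \le\ M\ \le\ k\,s^E\,(2nFDL)^{CnL}.$$

*In particular, $M=\Theta(s^E)$ when all sizes other than $s$ are fixed.*

*Proof.* The lower bound combines Proposition 3.2 with Theorem 3.1(a).

For the upper bound, write S'MoRE as a routing program with $3L$ steps. Going down the tree, each level uses one step for the router's ReLUs and one for its $c_t$ selections. Going up, each level uses one step for the nodes' ReLUs. A ReLU step has at most $FD$ calls with two scores each.

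Theorem 3.3 with $\delta=1/20$ gives a top-1 model with at most $s^E(2nFDL)^{CnL}$ experts. Replace each expert by $k$ consecutively indexed copies with the same score. For binary gates, also divide their outputs by $k$. ∎

Structural flexibility equals $\prod_t\binom{s}{f_t}^{c_t}$, so its exponent in $s$ is the number of activated experts. Table 1 shows that shapes with the same such exponent can emulate very different numbers of experts.

| Fanouts from the root | Structural flexibility | Emulation number |
|---|---|---|
| $(6)$ | $\Theta(s^6)$ | $\Theta(s)$ |
| $(1,5)$ | $\Theta(s^6)$ | $\Theta(s^2)$ |
| $(2,2)$ | $\Theta(s^6)$ | $\Theta(s^3)$ |
| $(3,1)$ | $\Theta(s^6)$ | $\Theta(s^4)$ |
| $(2,1,1)$ | $\Theta(s^6)$ | $\Theta(s^5)$ |

*Table 1: Five shapes that each activate six experts, for $n\ge3$ and $D$ as in Theorem 3.4.*

Fanout raises $E$ only by creating router calls further down. In particular, the last fanout $f_L$ has no effect on $E$.

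Combining Theorem 3.1(b) with the second part of Proposition 3.2 gives a separation in growing dimension.

**Corollary 3.5.** *Let $L\ge2$ and $K=q^{L-1}$. A S'MoRE with $O(n^2L(q+L))$ parameters computes $T_K$ almost everywhere. Every flat MoE with $N\le K/(Cn^2)$ and $\mathbb E\|g-T_K\|^2\le n/24$ has at least $n^{n/4}$ experts.*

Suppose the flat model has active size $k(w+1)\le n^a$ for a fixed integer $a$, so that $N\le2n^{3a}$. Then two levels with $q=O(n^{3a+2})$ suffice for the separation. For large $n$, so do $3a+4$ levels with $q=n$, using only $O(n^3)$ parameters in total. Some limit on active size is necessary, since a dense network with $2nK$ ReLUs computes $T_K$.

### 3.5 Model Variants

**Other architectures.** The hard instance is not specific to a single flat layer.

**Corollary 3.6.** *Let $g$ be the first S'MoRE of Proposition 3.2. Let $g'$ be one of the following binary-gated models, with pools of size $s'$:*

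- *a S'MoRE of another shape, with exponent $E'$;*
- *a stack of $L'$ flat layers of any granularity, for which $E'=L'$;*
- *a sum of $c$ flat layers with separate routers, for which $E'=\min\{c,n\}$.*

*If all sizes except $s$ and $s'$ are fixed and $\Delta(g,g')\le1/20$, then $s'=\Omega(s^{E/E'})$.*

*Proof.* Each model is a routing program. Theorem 3.3 with $\delta=1/100$ gives a flat model $g''$ with $O(s'^{E'})$ experts and $\Delta(g,g'')\le 0.06<1/16$. Apply Theorem 3.1(a). ∎

**Smooth targets.** The line argument also gives a tight result when $k$ and $w$ grow together with $m$.

**Theorem 3.7.** *Let $\varphi:[0,1]^n\to\mathbb R$ be $C^2$ with $\nabla^2\varphi\succeq I$. Every scalar binary-gated flat $(m,k,w)$-MoE satisfies*

$$\mathbb E|g-\varphi|\ \ge\ \frac{(k/m)^{2/n}}{Cn^2\,(kw+k^{4/3})^2}.$$

*If $\varphi=\|x\|^2$ and $kw\ge n$, some such MoE has $\mathbb E|g-\varphi|\le4n^3(kw)^{-2}(k/m)^{2/n}$.*

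Write $N_{\rm act}=kw$ and $N_{\rm tot}=mw$. When $w\ge k^{1/3}$ and $kw\ge n$, the optimal error on $\|x\|^2$ is therefore

$$N_{\rm act}^{-2}\,(N_{\rm act}/N_{\rm tot})^{2/n}$$

up to factors polynomial in $n$. Within this range, the law is the same however the neurons are divided into experts.

## 4 Conclusion

For binary-gated ReLU S'MoRE on uniform inputs, with only the pool size growing, the number of emulated experts is $\Theta(s^E)$. This makes the emulation claim of Zeng et al. precise. For constant fanout at least two, the exponent grows geometrically with depth until the number of calls per level reaches the dimension. No fixed granularity of the flat model changes this exponent, and under a polynomial active budget the flat model can need exponentially many experts.

## Appendix A: Details of Theoretical Analysis

We write $|Q|$ for the volume of a set $Q\subset\mathbb R^n$. We use three published results and one elementary fact.

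**(F1)** (Dey, 1998.) For $r\ge k$ affine functions of one variable, the top-$k$ set changes $O(rk^{1/3})$ times, ignoring isolated points. This is the bound on the $k$-level of a line arrangement. Degenerate arrangements reduce to general position by a small perturbation that orders coincident lines by index.

**(F2)** (Pólya and Szegő, 1976, Part V, Problem 75.) A real function $\sum_{i=1}^k(a_it+b_i)e^{\lambda_it}$ either vanishes identically or has at most $2k-1$ real zeros.

**(F3)** (Montúfar et al., 2022, Theorem 3.6.) Consider a map on $\mathbb R^n$ with $c$ coordinates, each a maximum of at most $s$ affine functions. It has at most $\sum_{j\le n}\binom cj(s-1)^j$ linear regions. This sum is at most $s^c$ and at most $(cs)^n$, hence at most $c^ns^{\min\{c,n\}}$.

**(F4)** Let $Q$ be bounded and convex with positive volume, and let $u\neq0$ be the difference of two points of its closure. The projection of $Q$ onto $u^\perp$ has $(n-1)$-volume at most $n|Q|/\|u\|$. Indeed, the length of the chords parallel to $u$ is a concave function on the projection, with maximum at least $\|u\|$. Its integral is at least the volume of a cone of that height.

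### A.1 Pivots

Consider $c$ calls on a bounded convex set $\Omega$ of positive volume. Each selects the top $k$ of $s$ affine scores. Add to each call a dummy expert that always ranks last.

For each call, fix a sample of its experts. The call's *pivot* at $x$ is the best sampled expert, or the dummy if the sample is empty. A *cell* is a maximal subset of $\Omega$ on which all pivots are constant. Cells are convex and partition $\Omega$.

A point is *good* if every pivot has rank between $k$ and $R$ within its call, where rank 1 is the highest. Other points are *bad*.

**Lemma A.1.** *For $\beta\in(0,1)$, there are samples and a value $R\le Cc^2k/\beta^2$ such that bad points make up at most a $\beta$ fraction of $\Omega$. When $c=1$, the sample can also be chosen to give at most $s/k$ cells.*

*Proof.* Sample each expert independently with probability $p=\beta/(6ck)$, and set $R=\lceil p^{-1}\ln(6c/\beta)\rceil$. At a fixed point, a pivot has rank below $k$ with probability at most $kp$. It has rank above $R$ with probability at most $e^{-pR}$. The expected bad fraction is therefore at most $\beta/3$.

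By Markov's inequality, the bad fraction exceeds $\beta$ with probability at most $1/3$. Likewise, the first sample has more than $3ps$ elements with probability at most $1/3$. Some choice avoids both events. For $c=1$, it gives at most $\max\{1,3ps\}\le s/k$ cells. ∎

Fix a cell $Q$, a line $\ell$ and a call. Let $I$ be the convex hull of the good points of $Q\cap\ell$. The call's *list* on $\ell$ consists of the experts that rank at or above the pivot somewhere in $I$.

**Lemma A.2.** *Each list has at most $2R$ experts.*

*Proof.* Assume the list is nonempty, and choose a witnessing point of $I$ for each listed expert. These finitely many points lie between two good points $x^-$ and $x^+$. The set on which a given expert ranks at or above the pivot is a half-line, the whole line, or empty. So every listed expert ranks at or above the pivot at $x^-$ or at $x^+$. At most $R$ experts do so at each of them. ∎

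**Lemma A.3.** *Let $g$ be a flat $(m,k,w)$-MoE. Apply Lemma A.1 to its router with an absolute constant $\beta$. On each chord $Q\cap\ell$ there is a function $\tilde g$ that equals $g$ at the good points and has the following properties, up to finitely many points.*

1. *Every superlevel set of every coordinate of $\tilde g$ is a union of at most $CN$ intervals.*
2. *For binary gates, $\tilde g$ is piecewise affine with at most $CN$ pieces.*

*Proof.* If the chord has no good point, take $\tilde g=0$. Otherwise, let $\tilde g$ be the top-$k$ MoE formed from the listed experts other than the dummy. At a good point the pivot has rank at least $k$, so the true top $k$ are all listed and $\tilde g=g$.

The list has $O(k)$ experts. By (F1), the selection made by $\tilde g$ changes $O(k^{4/3})$ times. The listed experts have $O(kw)$ kinks in total. So the chord splits into $O(k^{4/3}+kw)$ intervals, on each of which the selection $S$ is fixed and the experts are affine. This proves both claims for binary gates.

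For softmax gates, $\tilde g_j-y$ has the sign of $\sum_{i\in S}e^{z_i}(G_{i,j}-y)$. By (F2), each interval contributes at most $2k$ intervals to $\{\tilde g_j>y\}$. ∎

### A.2 Proof of Theorem 3.1

**Stage 1: One interval.** Let $h$ map an interval into $[0,1]$. Suppose each of its superlevel sets is a union of at most $B\ge1$ intervals. We claim that

$$\int\Big(12\big(h(t)-\tau(Kt)\big)^2-1\Big)\,dt\ \ge\ -\frac{7B}{K}.\tag{1}$$

Put $\psi(t)=\tau(Kt)-\frac12$. Both $\psi$ and $\psi^2-\frac1{12}$ have mean zero and period $1/K$. Over any interval,

$$\Big|\int\psi\Big|\le\frac1{8K},\qquad \Big|\int\big(\psi^2-\tfrac1{12}\big)\Big|\le\frac1{6K}.$$

Writing $h=\int_0^1\mathbf 1[h>y]\,dy$ gives $\big|\int(h-\frac12)\psi\big|\le(B+\frac12)/(8K)$. Also,

$$\big(h-\tau(Kt)\big)^2\ge\psi^2-2\big(h-\tfrac12\big)\psi .$$

The left side of (1) is therefore at least $-2/K-3(B+\frac12)/K\ge-7B/K$.

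**Stage 2: One cell.** Apply Lemma A.1 with $\beta=1/1200$, and let $B=CN$ be the bound from Lemma A.3. Let $\bar g_j$ be $g_j$ clipped to $[0,1]$. Define

$$e_j(x)=\begin{cases}12\big(\bar g_j(x)-\tau(K_jx_j)\big)^2&\text{if $x$ is good,}\\ 12&\text{if $x$ is bad.}\end{cases}$$

Fix a cell $Q$ of positive volume, and let $\omega_j$ be its width in coordinate $j$. Choose a difference $u$ of two points of its closure with $u_j=\omega_j$.

On a chord parallel to $u$, let $h$ be $\tilde g_j$ clipped to $[0,1]$. Then $e_j\ge12(h-\tau(K_jx_j))^2$ on the whole chord. Parametrizing the chord by $x_j$ and applying (1) gives

$$\int(e_j-1)\,dx_j\ge-7B/K_j .$$

Arc length along the chord is $(\|u\|/\omega_j)\,dx_j$. Integrating over all these chords and using (F4),

$$\frac1{|Q|}\int_Qe_j\ \ge\ 1-\frac{7Bn}{K_j\omega_j}.\tag{2}$$

Set $Z=70Bn$. The right side of (2) is at least $0.9$ whenever $K_j\omega_j\ge Z$.

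**Stage 3: All cells.** Call a cell *large* if its volume is at least $v=k/(10m)$. There are at most $m/k$ cells, so the large ones have total volume at least $0.9$. Each large cell satisfies $\prod_j\omega_j\ge v$.

For (a), suppose $v\prod_jK_j\ge Z^n$. Then each large cell has a coordinate with $K_j\omega_j\ge Z$. For every $j$,

$$12\min\{1,\|g-T_K\|^2\}\ge e_j-12\cdot\mathbf 1[x\text{ is bad}].$$

Use this inequality on each large cell with that cell's coordinate. It gives $12\Delta\ge0.81-12\beta=0.8$, so $\Delta\ge1/15$, a contradiction. Hence $m/k>\prod_jK_j/(10Z^n)$, which proves (a).

For (b), put $\lambda=Z/K$. We may assume $\lambda<1$, since otherwise the claim follows from $m\ge k$. Suppose $v>\lambda^{n/4}$. All widths are at most 1, so each large cell has fewer than $n/4$ widths below $\lambda$. Summing (2) over the other coordinates gives

$$12\,\mathbb E\|g-T_K\|^2\ge0.81\cdot\tfrac34n-12\beta n>n/2,$$

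a contradiction. Hence $m/k\ge\lambda^{-n/4}/10$, which proves (b). ∎

### A.3 Proof of Proposition 3.2

**Stage 1: Blocks and digits.** For $1\le t\le L+1$ and a residue $a$ modulo $c_t$, define the block

$$I_{t,a}=\{j\in[n]:j\equiv a \pmod{c_t}\}.$$

Exactly $\min\{c_t,n\}$ blocks of level $t$ are nonempty. The blocks of level $t+1$ refine those of level $t$.

For $t\le L$, choose positive integer bases $q_{t,j}$ such that

$$\prod_{j\in I_{t,a}}q_{t,j}\le s/F\quad\text{for every }a.\tag{3}$$

Put $K_{t,j}=q_{1,j}\cdots q_{t,j}$ and $K_j=K_{L,j}$. Discard the null set on which some $K_jx_j$ is an integer. Every remaining $x$ has a unique expansion

$$x_j=\sum_{t=1}^L\frac{d_{t,j}}{K_{t,j}}+r_j,\qquad d_{t,j}\in\{0,\dots,q_{t,j}-1\},\qquad 0<r_j<1/K_j .$$

**Stage 2: Experts and keys.** A level-$t$ expert is a pair $(b,d)$. Its *label* $b$ is a residue modulo $c_{t+1}$. Writing $a$ for $b$ reduced modulo $c_t$, the vector $d$ assigns a digit $0\le d_j<q_{t,j}$ to each $j\in I_{t,a}$. By (3), there are at most $c_{t+1}s/F\le s$ such experts. Fill the rest of the pool with experts whose keys are zero.

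The expert has a corner $o\in\mathbb R^n$ and a center $u\in\mathbb R^n$. Both vanish outside $I_{t,a}$, and on $I_{t,a}$ they are

$$o_j=d_j/K_{t,j},\qquad u_j=(d_j+\tfrac12)/K_{t,j}.$$

Let $\mathbf e_a,\mathbf e_b\in\mathbb R^F$ be one-hot vectors. The expert's key, of dimension $2n+2F+1$, is

$$\kappa=\big(2u,\ -\|u\|^2,\ 4n\,\mathbf e_a,\ o,\ \mathbf e_b\big).$$

**Stage 3: Routing.** Give the root label 0. A node with label $a$ uses the query $(\rho,1,\mathbf e_a,0,0)$, where $\rho$ is $x$ minus the corners of all experts on its path. This is an affine function of $x$ and the keys on the path.

We show by induction on $t$ that a level-$(t-1)$ node with label $a$ selects exactly the $f_t$ experts $(b,d)$ with $b\equiv a\pmod{c_t}$ and $d_j=d_{t,j}$ on $I_{t,a}$.

The blocks along a path are nested. By the induction hypothesis, each $\rho_j$ is therefore $x_j$ with an initial segment of its digits removed. Thus $\rho\in[0,1]^n$. The query is nonnegative, so a ReLU layer of width $D$ passes it unchanged. For $j\in I_{t,a}$, exactly $t-1$ digits have been removed.

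The score of $(b,d)$ is

$$2\langle u,\rho\rangle-\|u\|^2+4n\cdot\mathbf 1\big[b\equiv a\ (\mathrm{mod}\ c_t)\big].$$

The first two terms sum to a number in $[-n,2n]$. So matching labels score at least $3n$, and all other experts score at most $2n$.

Among matching labels, the score is a constant minus $\sum_{j\in I_{t,a}}(\rho_j-u_j)^2$. The unique best digit vector is the one with the nearest center, namely $d_j=d_{t,j}$. Exactly $f_t$ matching labels carry it. This completes the induction.

**Stage 4: Propagation.** For a level-$t$ expert with label $b$, let $\Pi$ be the coordinate projection onto $I_{t+1,b}$. Give the expert the bias $-\Pi o$. Set $BA=\Pi$ at level $L$ and $BA=0$ at the other levels, and let $W_t$ be the identity.

The blocks of a node's children partition $I_{t+1,b}$. By induction from the leaves, the node's value vanishes outside $I_{t+1,b}$, and its $j$-th entry on that block is

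$$x_j-\sum_{t'\ge t}d_{t',j}/K_{t',j}.$$

These entries are nonnegative, so the ReLUs leave them unchanged.

Carry two copies of every value, using hidden dimension $2n$. At level 1, subtract a further $1/(2K_j)$ from entry $j$ of the second copy before the ReLU. The sum over level 1 then contains both $r_j$ and $\mathrm{ReLU}(r_j-1/(2K_j))$. The final projection outputs

$$2K_j\Big(r_j-2\,\mathrm{ReLU}\big(r_j-\tfrac1{2K_j}\big)\Big)=\tau(K_jx_j).$$

**Stage 5: Choosing the bases.** If the level-$t$ block containing $j$ has $\nu$ elements, take $q_{t,j}=\lfloor(s/F)^{1/\nu}\rfloor$. Then (3) holds, and

$$\prod_jq_{t,j}\ge2^{-n}(s/F)^{\min\{c_t,n\}}.$$

Multiplying over $t$ and using $E\le nL$ gives the first claim.

For $f=(n,1,\dots,1)$, we have $F=n$, and all blocks below level 1 are singletons. Take $q_{1,j}=1$ and $q_{t,j}=q$ for $t\ge2$. Then (3) holds with $s=nq$, and each leaf has rank one. Each of the $nqL$ experts has $O(n)$ parameters. Each level has $O(n^2L)$ further parameters in $W_t$ and $\mathrm{MLP}_t$. ∎

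### A.4 Proof of Theorem 3.3

The *outcome* of a step is the tuple of sets selected by its calls.

**Stage 1: One step.** Consider $c$ calls on $\Omega$ as in A.1, and let $\varepsilon\in(0,1)$. We show that a $1-\varepsilon$ fraction of $\Omega$ is covered by at most

$$s^{\min\{c,n\}}\big(Cnk^2c^6/\varepsilon^5\big)^n\tag{4}$$

outcomes, each attained on a set of positive volume.

Apply Lemma A.1 with $\beta=\varepsilon/8$, and set $\eta=\varepsilon/(8cnR^2)$. Draw $x$ uniformly from $\Omega$, and draw $x'$ uniformly from the cell $Q$ of $x$. Given $Q$, the two points are independent, and each is marginally uniform on $\Omega$. Let

$$y=(1-\eta)x+\eta x'.$$

We first bound the probability that $x$ and $y$ have different outcomes.

Condition on $x'$ and on the direction of $x-x'$. This fixes a line, and with it the $c$ lists. Two experts in one list change order at no more than one point of the line. By Lemma A.2, there are at most $2cR^2$ such *switching points* in total.

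Suppose $x$ and $x'$ are good and no switching point lies on the segment from $y$ to $x$. Since $y$ lies between two good points, every expert ranking at or above a pivot at $x$ or $y$ is listed. Each list has the same order at both points. So the ordered experts at or above each pivot are the same at $x$ and $y$. There are at least $k$ of them because $x$ is good, and hence the outcomes agree.

Under the conditioning, the distance $r=\|x-x'\|$ has distribution function $(r/r_0)^n$, where $r_0$ is the length of the ray inside $Q$. A fixed switching point on the ray therefore lies at distance between $(1-\eta)r$ and $r$ with probability at most $1-(1-\eta)^n\le n\eta$. It follows that

$$\Pr[\text{the outcomes differ}]\le2\beta+2cR^2n\eta=\varepsilon/2.\tag{5}$$

Now split each cell $Q$ into *pieces* according to the outcome. Call a piece *small* if its volume is at most $\eta^n|Q|/2$. Given $x$, the point $y$ is uniform on a subset of $Q$ of volume $\eta^n|Q|$. If $x$ lies in a small piece, then $y$ leaves that piece with probability at least $1/2$. By (5), small pieces cover at most an $\varepsilon$ fraction of $\Omega$.

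Each cell contains at most $2\eta^{-n}$ other pieces. Cells of positive volume correspond to distinct linear regions of the sampled maxima, ignoring calls with empty samples. By (F3), there are at most $c^ns^{\min\{c,n\}}$ such cells. Since $1/\eta\le Cnk^2c^5/\varepsilon^5$, this proves (4).

**Stage 2: All steps.** The inputs with a given history form a convex set, because a history is a conjunction of affine comparisons. Start with the cube. At each step, apply Stage 1 with $\varepsilon=\delta/(2H)$ inside every history retained so far.

This yields a family $\mathcal P$ of complete histories covering measure at least $1-\delta/2$. Each of them is attained by some input. Multiplying (4) over the steps shows that the size of $\mathcal P$ satisfies the bound of the theorem.

**Stage 3: A single router.** For $\pi\in\mathcal P$, let $Z_t^\pi$ be the sum of all the score functions that $\pi$ selects at step $t$. This is an affine function on $\mathbb R^n$. Create one flat expert for $\pi$. Its map is the program's affine output under $\pi$, and its score is

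$$\sum_{t=1}^H\gamma^tZ_t^\pi(x),\qquad\gamma>0.$$

Discard the finitely many hyperplanes on which two distinct score functions of a call are equal. Let $x$ have history $\pi\in\mathcal P$, and let $\pi'\in\mathcal P$ first differ from $\pi$ at step $t$.

The terms before step $t$ coincide, and the two histories use the same score functions at step $t$. Since $\pi$ selects the highest scores at $x$, we have $Z_t^\pi(x)\ge Z_t^{\pi'}(x)$.

Suppose equality holds. Then in each call, both histories select the same number of experts from every class of identical score functions. Both histories are attained, so both take these experts in index order. Their selections at step $t$ would then agree, a contradiction. The inequality is therefore strict.

So for all sufficiently small $\gamma$, depending on $x$, expert $\pi$ has the strictly highest flat score. By dominated convergence, a single $\gamma$ works outside a further set of measure $\delta/2$. ∎

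### A.5 Proof of Theorem 3.7

**Lower bound.** If $h''\ge1$ on a closed interval, then $\{|h|\le\epsilon\}$ has length at most $4\sqrt\epsilon$. To see this, suppose it has length $l>0$. It then contains three points whose consecutive gaps are at least $l/2$. The second divided difference of $h$ at these points is at least $1/2$ and at most $8\epsilon/l^2$.

Apply Lemma A.1 with $\beta=1/4$. Let $Y$ be the set of good points with $|g-\varphi|\le\epsilon$. By Lemma A.3 and the preceding fact, $Y$ meets each chord of a cell in length at most $CN\sqrt\epsilon$.

A cell $Q$ has diameter at least $|Q|^{1/n}$. Integrating over the chords parallel to a diameter and using (F4) gives

$$|Y\cap Q|\le CnN\sqrt\epsilon\,|Q|^{1-1/n}.$$

There are at most $m/k$ cells, of total volume 1. By concavity,

$$|Y|\le CnN\sqrt\epsilon\,(m/k)^{1/n}.$$

Choose $\epsilon$ so that the right side equals $1/4$. Then $|g-\varphi|>\epsilon$ on at least half of the cube. Hence $\mathbb E|g-\varphi|\ge\epsilon/2$, which is the stated bound.

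**Upper bound.** Put $q=\lfloor(m/k)^{1/n}\rfloor$ and $P=\lfloor kw/n\rfloor$. Divide the cube into $q^n$ equal subcubes. Give the subcube with center $u$ a group of $k$ experts, all with score $2\langle u,x\rangle-\|u\|^2$. Give any spare experts a very low constant score. Almost every input then selects exactly the group of its own subcube.

Each group has at least $nP$ ReLUs. These suffice to interpolate every $x_j^2$ on the subcube at spacing $1/(qP)$. The error is at most

$$\frac{n}{4q^2P^2}\le4n^3(kw)^{-2}(k/m)^{2/n}.\qquad∎$$

## Appendix B: Limitations

**Gates and routers.** The upper bound on $M$ assumes binary gates inside S'MoRE. The flat lower bounds assume affine routers, and any softmax is normalized over the selected experts. Active size does not include the cost of scoring the pool.

**Widths.** The two sides of Theorem 3.4 match when $D$ is independent of $s$. If $D$ grows with $s$, as in the original design, both inequalities remain valid but need not match.

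**Regime.** The theorem is informative when $s^E$ dominates the factors that are exponential in $n$. It does not rule out benefits of granularity for small pools in high dimension, such as those proved by Boix-Adserà and Rigollet (2025). All results concern representation on uniform inputs and make no claim about training or language-model accuracy.
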